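\documentclass[onecolumn,12pt,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,cite,url}
\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\def\OO{\mathcal{O}}
\def\KK{\mathcal{K}}
\def\re{\operatorname{Re}}
\def\rank{\operatorname{rank}}
\def\diag{\operatorname{diag}}
\def\ii{\mathrm{i}}

\begin{document}

\title{Exact Tracking Conditions and Sharp Rates for Iterative Learning Control of Continuous-Time Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convergence of continuous-time iterative learning control (ILC) is usually obtained from a relative degree hypothesis and a spectral radius smaller than one. We show that perfect tracking needs neither, and we determine what it does need. The plant is any nonzero strictly proper rational matrix $G$, with the same free response in every trial. The gain is any rational matrix $\Gamma$ that keeps the inputs continuous. Every trajectory generated by a continuous input is learned if and only if $sG(I-\Gamma G)^k$ tends to zero boundedly on some right half-plane. We reduce this condition to finitely many series coefficients. When it holds, the worst-case uniform error either decays geometrically or has exact order $k^{-(2m-1)/4}$ for an explicit positive integer $m$. The inputs stay bounded for all such trajectories exactly in the first case. As a consequence, the P-type law with gain $\Upsilon$ learns all such trajectories of a plant $(A,B,C)$ if and only if $\Upsilon CB$ has $\rank G$ independent eigenvectors with positive eigenvalues.
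\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{terative} learning control (ILC) corrects the input of a system that repeats one task, using the error recorded in the previous trial \cite{akm}. Its goal is to reproduce a given trajectory on a whole finite interval. Following Meng and Zhang \cite{mz}, one first asks whether the trajectory is {\it trackable}, meaning that some input generates it. One then asks whether the updating law learns it.

Both questions are treated in \cite{mz} for a continuous-time plant $G$ with $p$ inputs and $q$ outputs whose first Markov parameter has full rank. The law is $U_{k+1}=U_k+\Gamma E_k$ with a rational gain $\Gamma$. The main results, \cite[Theorems 3 and 4]{mz}, give convergence of the inputs together with perfect tracking of trackable trajectories under
\begin{equation}\label{classic}
\rho\Big(I-\lim_{s\to\infty}\Gamma G\Big)<1\quad(q\geq p),\qquad
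\rho\Big(I-\lim_{s\to\infty}G\Gamma\Big)<1\quad(q\leq p).
\end{equation}
The same authors later carried the trackability analysis over to plants with a vector relative degree \cite{zm}. The description of trackable trajectories also belongs to the theory of reproducibility and system inversion \cite{bm,sil}, and \cite{zz} gives a recent variational treatment. Two problems about the learning process remain.
\begin{enumerate}
\item[P1)] Which gains learn every trackable trajectory, when nothing is assumed about the rank or the relative degree of the plant?
\item[P2)] How fast do those gains learn, and what happens to their inputs?
\end{enumerate}

Condition (\ref{classic}) does not settle P1), even for the plants of \cite{mz}. For instance, a constant (P-type) gain always gives spectral radius one. Yet P-type laws are known to work under positivity or dissipativity hypotheses \cite{saab,an}.

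The closest results that we know for this boundary case come from operator theory and are scalar. Let $\mathcal V$ be integration on a finite interval. Tsedenbayar \cite{ts} determined when $I-a\mathcal V$ is power bounded on $L^2$. Montes-Rodr\'iguez, S\'anchez-\'Alvarez and Zem\'anek \cite{msz} obtained sharp $L^p$ estimates for $(I-\mathcal V)^k$. Lyubich \cite{ly} proved that, for a nonconstant analytic $\phi$ with $\phi(0)=1$, the operator $\phi(\mathcal V)$ is power bounded on $L^p$ exactly when $\phi'(0)<0$ and $p=2$. These results cannot be applied to a multivariable system one eigenvalue at a time. Its eigenvalues may branch at $s=\infty$, its eigenprojections may have poles there, and the plant may hide such poles from the output.

We solve P1) and P2) for strictly proper rational plants and rational gains with $\Gamma G$ proper. The last restriction is necessary for the inputs to remain continuous. Our contributions are as follows.
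\begin{enumerate}
\item Theorem \ref{thm1} gives a necessary and sufficient condition for learning every trackable trajectory, in a frequency-domain form and in an algebraic form. The plant may have any rank and any zero structure at infinity.
\item For a class of plants containing those of \cite{mz}, Theorem \ref{thm2} turns this condition into a test on two constant matrices that is strictly weaker than (\ref{classic}). Corollary \ref{cor1} characterizes the successful P-type laws for all plants.
\item Theorem \ref{thm3} shows that the worst-case error of a successful law either decays geometrically or has exact order $k^{-(2m-1)/4}$. Laws of the second kind have unbounded inputs for some trackable trajectory. In return, they can always be built with one derivative fewer than any law of the first kind (Corollary \ref{cor2}).
\end{enumerate}

Section \ref{sec2} formulates the problem. Section \ref{sec3} proves the tracking criteria, and Section \ref{sec4} treats rates, inputs and gain design. Sections \ref{sec5} and \ref{sec6} contain examples and conclusions.

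{\it Notations:} We put $z=1/s$ and regard transfer matrices as functions of $z$. Thus $H(0)$ is the value at $s=\infty$. Let $\OO$ be the ring of germs holomorphic at $z=0$, and $\KK$ the field of meromorphic germs. For a matrix $H=\sum_nH_nz^n$ over $\KK$, let $\nu(H)=\min\{n:H_n\neq0\}$, with $\nu(0)=\infty$. We call $H$ proper if $\nu(H)\geq0$, and strictly proper if $\nu(H)\geq1$. Ranks of transfer matrices are taken over $\KK$. The Euclidean norm and its induced norm are $|\cdot|$, and $\rho(\cdot)$ is the spectral radius. The space $C_n[0,T]$ of continuous $\mathbb R^n$-valued functions carries the maximum norm $\|\cdot\|_\infty$. The letter $c$ denotes positive constants that do not depend on $k$ and may change at each occurrence. We write $\alpha_k\asymp\beta_k$ if $\alpha_k/\beta_k$ lies between two positive constants for all large $k$.

\section{Problem Statement}\label{sec2}

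Fix $T>0$. For a matrix $H$ over $\KK$, define its kernel by
\begin{equation}\label{kernel}
\kappa_H(t)=\sum_{n\geq1}H_n\frac{t^{n-1}}{(n-1)!}
=\frac1{2\pi\ii}\oint_{|s|=R}e^{st}H(1/s)\,ds .
\end{equation}
Here $R$ is any radius such that $H$ is holomorphic on $0<|z|\leq1/R$. For proper $H$, put
\[
(Hf)(t)=H_0f(t)+\int_0^t\kappa_H(t-\tau)f(\tau)\,d\tau,\qquad
\|H\|_T=|H_0|+\int_0^T|\kappa_H(t)|\,dt .
\]
For rational $H$ this is the usual action of a transfer matrix. A factor $s$ acts as the distributional derivative of a signal extended by zero to $t<0$.

We consider the system and the updating law
\begin{equation}\label{sys}
y_k=Gu_k+y_f,\qquad u_{k+1}=u_k+\Gamma e_k,\qquad e_k=y_d-y_k .
\end{equation}
The plant $G$ is a real rational strictly proper $q\times p$ matrix of rank $r\geq1$. The gain $\Gamma$ is a real rational $p\times q$ matrix. The response $y_f\in C_q[0,T]$ to the initial state and the disturbances does not depend on $k$. The initial input $u_0\in C_p[0,T]$ is arbitrary and fixed. The tracking objective is
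\begin{equation}\label{goal}
\lim_{k\to\infty}y_k(t)=y_d(t)\qquad\text{for all }t\in[0,T].
\end{equation}

\begin{defi}
A trajectory $y_d$ is {\it trackable} if $y_d=Gu_d+y_f$ for some $u_d\in C_p[0,T]$.
\end{defi}

For the plants of \cite{mz}, these are exactly the continuously differentiable trackable trajectories considered there \cite[Theorems 1 and 2]{mz}.

We use the Smith--McMillan form at infinity \cite{vlk}. It provides real rational matrices $P,Q$, proper with proper inverses, such that
\[
G=P\begin{bmatrix}\Delta&0\\0&0\end{bmatrix}Q,\qquad
\Delta=\diag(z^{n_1},\dots,z^{n_r}),\qquad1\leq n_1\leq\dots\leq n_r .
\]
The first part of the next lemma is a standard consequence of this form.

\begin{lem}\label{lem1}
\begin{enumerate}
\item Let $y_d\in C_q[0,T]$ and $w=P^{-1}(y_d-y_f)$. Then $y_d$ is trackable if and only if $w_i=0$ for $i>r$ and, for $i\leq r$, $w_i$ is $n_i$ times continuously differentiable with $w_i(0)=\dots=w_i^{(n_i-1)}(0)=0$.
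\item The inputs $u_k$ are continuous for all $k$ and all trackable $y_d$ if and only if $\Gamma G$ is proper.
\end{enumerate}
\end{lem}

{\it From now on, $\Gamma G$ is assumed proper.} This includes all gains with $s^{-1}\Gamma$ proper, which are those realized in the time domain in \cite{mz}. Put $L=I-\Gamma G$ and $v=u_d-u_0$. Then (\ref{sys}) gives
\begin{equation}\label{err}
u_k=u_d-L^kv,\qquad e_k=GL^kv ,
\end{equation}
and every $v\in C_p[0,T]$ arises from a trackable trajectory. The worst-case error in trial $k$ is
\[
\varepsilon_k=\sup\big\{\|GL^kv\|_\infty:\|v\|_\infty\leq1\big\}.
\]

{\it Problem statement.} Find all $\Gamma$ for which (\ref{goal}) holds for every trackable $y_d$. For these gains, determine the behavior of $\varepsilon_k$ and $u_k$.

To remove the input directions that do not reach the output, define the proper matrices
\[
G_0=P\begin{bmatrix}\Delta\\0\end{bmatrix},\quad
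V=\begin{bmatrix}I_r&0\end{bmatrix}Q,\quad
W=Q^{-1}\begin{bmatrix}I_r\\0\end{bmatrix},\quad
X=\begin{bmatrix}z^{n_r}\Delta^{-1}&0\end{bmatrix}P^{-1}.
\]
They satisfy $G=G_0V$, $VW=I$ and $XG_0=z^{n_r}I$. The $r\times r$ matrix $M=VLW=I-V\Gamma G_0$ is proper, and
\begin{equation}\label{red}
VL=MV,\qquad GL^k=G_0M^kV,\qquad z^{n_r}M^k=XGL^kW .
\end{equation}
The matrix $QLQ^{-1}$ is block triangular with diagonal blocks $M$ and $I_{p-r}$. Hence
\begin{equation}\label{chi}
\chi(\zeta,z):=\det(\zeta I-M)=\frac{\det(\zeta I-L)}{(\zeta-1)^{p-r}} .
\end{equation}

Let $\mathcal A=\mathbb C\oplus L^1(0,T)$ be the commutative Banach algebra obtained by adjoining the unit impulse to $L^1(0,T)$, with convolution as product.

\begin{lem}\label{lem2}
\begin{enumerate}
\item The map $H\mapsto(H_0,\kappa_H)$ embeds the algebra $\OO$ in $\mathcal A$. In particular, $\|\cdot\|_T$ is submultiplicative on proper matrices.
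\item If $H$ is holomorphic on $|z|\leq\delta$, then $\|H\|_T\leq e^{T/\delta}\max_{|z|=\delta}|H(z)|$.
\item For real proper $H$, the norms of $f\mapsto Hf$ and $f\mapsto(Hf)(T)$ on continuous functions both lie between $c\|H\|_T$ and $\|H\|_T$, where $c$ depends only on the size of $H$. In particular, $c\|GL^k\|_T\leq\varepsilon_k\leq\|GL^k\|_T$.
\end{enumerate}
\end{lem}

Lemmas \ref{lem1} and \ref{lem2} are proved in the Appendix.

\section{Tracking Criteria}\label{sec3}

\subsection{General Criteria}

By Puiseux's theorem, the $r$ roots $\zeta=\lambda(z)$ of (\ref{chi}) are convergent power series in $z^{1/d}$ for some integer $d\geq1$. We call them the {\it modes} of the law.

\begin{defi}
A mode $\lambda$ is
\begin{itemize}
\item {\it contracting} if $|\lambda(0)|<1$;
\item {\it critical of type $(\omega,a)$} if $\lambda(z)=\omega(1-az)+O(|z|^2)$, where $|\omega|=1$ and $a$ is real and positive;
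\item {\it neutral} if it is a constant of modulus one;
\item {\it expanding} in all other cases.
\end{itemize}
\end{defi}

Our first condition is the following.
\begin{enumerate}
\item[C1)] Every mode is contracting or critical.
\end{enumerate}

Assume C1), and let $(\omega_j,a_j)$, $1\leq j\leq J$, be the distinct critical types. Write $\chi=\chi_0\chi_1\cdots\chi_J$ with monic factors, where $\chi_0$ collects the contracting modes and $\chi_j$ those of type $(\omega_j,a_j)$. A change of the determination of $z^{1/d}$ permutes the roots of each factor, so each factor lies in $\OO[\zeta]$. The polynomials $(\zeta-1)^{p-r},\chi_0,\dots,\chi_J$ are pairwise coprime over $\KK$. The primary decomposition of $L$ over $\KK$ therefore gives corresponding projections, which are polynomials in $L$, with
\[
I=\Pi_*+\Pi_0+\Pi_1+\dots+\Pi_J .
\]
These projections may have poles at $z=0$. The range of $\Pi_*$ contains $\ker G$ and has dimension $p-r$, so it equals $\ker G$. Thus
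\begin{equation}\label{star}
L\Pi_*=\Pi_*,\qquad G\Pi_*=0,\qquad G\Pi_j\neq0\quad(1\leq j\leq J).
\end{equation}

For a proper matrix $H$ with $p$ columns, define
\begin{equation}\label{index}
N_j=\frac{\omega_j^{-1}L-(1-a_jz)I}{z^2},\qquad
m(H)=\min_{1\leq j\leq J}\ \min_{0\leq l<r}\ \nu\big(HN_j^l\Pi_j\big),
\end{equation}
with $m(H)=\infty$ if $J=0$. Write $m=m(G)$. By (\ref{star}), $m$ is an integer when $J\geq1$. Our second condition is the following.
\begin{enumerate}
\item[C2)] $m\geq1$; that is, the $Jr$ matrices $GN_j^l\Pi_j$ are strictly proper.
\end{enumerate}

Three lemmas describe the effect of the modes on the iteration. The first concerns expanding modes.

\begin{lem}\label{lem3}
Suppose that some mode is expanding.
\begin{enumerate}
\item There are $\eta,\ell>0$ with the following property. For every small $\varrho>0$ there is $z_0=1/s_0$ such that $|z_0|=\varrho$, $\re s_0\geq\varrho^{-\eta}$ and $\rho(M(z_0))\geq1+\varrho^{\ell}$.
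\item There is $\mu\in(0,1)$ such that $\sup_ke^{-k^\mu}\|z^nGL^k\|_T=\infty$ for every integer $n\geq0$.
\end{enumerate}
\end{lem}

The second is a normal form. Let $\rho_0<1$ be the largest value of $|\lambda(0)|$ over the contracting modes, with $\rho_0=0$ if there are none.

\begin{lem}\label{lem4}
Let C1) hold.
\begin{enumerate}
\item The projection $\Pi_0$ is proper. For each $\rho_1>\rho_0$, we have $|L^k\Pi_0|\leq c\rho_1^k$ on a disc around $z=0$ that does not depend on $k$, and $\|L^k\Pi_0\|_T\leq c\rho_1^k$.
\item Let $H$ be proper with $h=m(H)$ finite. There are $\delta>0$ and matrix functions $F_j$, holomorphic near $\{|z|\leq\delta\}\times\mathbb C$, such that
\begin{equation}\label{normal}
HL^k\Pi_j=\omega_j^k\,z^he^{-ka_jz}F_j(z,kz^2),\qquad1\leq j\leq J .
\end{equation}
They satisfy $|F_j(z,\tau)|\leq ce^{c|\tau|}$ for $|z|\leq\delta$, and $F_j(0,\cdot)\not\equiv0$ for at least one $j$.
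\end{enumerate}
\end{lem}

The third converts the normal form into estimates on $[0,T]$.

\begin{lem}\label{lem5}
Let C1) hold, and let $H$ be proper with $h=m(H)$ finite.
\begin{enumerate}
\item If $h\leq0$, then $\|HL^k\|_T\geq ck^{1/4-h/2}$ for all large $k$.
\item If $h\geq1$ and $H\Pi_*=0$, then $\|HL^k\|_T\asymp k^{1/4-h/2}$.
\end{enumerate}
\end{lem}

We can now answer P1).

\begin{thm}\label{thm1}
For the system (\ref{sys}) with $\Gamma G$ proper, the following statements are equivalent.
\begin{enumerate}
\item The objective (\ref{goal}) holds for every trackable $y_d$.
\item $\varepsilon_k\to0$.
\item There is $\sigma>0$ such that
\[
\sup_{k\geq0}\ \sup_{\re s\geq\sigma}\big|sG(I-\Gamma G)^k\big|<\infty
\]
and $sG(I-\Gamma G)^k\to0$ at every point of $\re s\geq\sigma$.
\item Conditions C1) and C2) hold.
\end{enumerate}
\end{thm}

\begin{rem}
Condition C1) concerns only the terms of order less than two in the modes. Condition C2) concerns only the terms of nonpositive order in $Jr$ Laurent series. Neither involves $T$. The theorem also shows that pointwise learning of all trackable trajectories forces convergence that is uniform in $t$ and over bounded sets of $v$.
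\end{rem}

\subsection{State-Space Case Studies}

Let $G=C(sI-A)^{-1}B$. Since $CB=(sG)(0)$, the rank of $CB$ is the number of indices with $n_i=1$. Hence $n_r=1$ if and only if $\rank CB=r$. This class contains the plants of \cite{mz}. If $CB$ has full column rank, we may choose $Q=I$, and then $M=I-\Gamma G$. If $CB$ has full row rank, we may choose $P=I$, and then $M=I-G\Gamma$.

\begin{thm}\label{thm2}
Let $\Gamma G$ be proper and $\rank CB=r$. Write $M=M_0+M_1z+O(z^2)$. Then (\ref{goal}) holds for every trackable $y_d$ if and only if $\rho(M_0)\leq1$ and every eigenvalue $\omega$ of $M_0$ with $|\omega|=1$ has the following two properties.
\begin{enumerate}
\item[i)] It is semisimple.
\item[ii)] If $E_\omega$ is its eigenprojection, then $A_\omega=-\omega^{-1}E_\omega M_1|_{\operatorname{ran}E_\omega}$ is diagonalizable with real positive eigenvalues.
\end{enumerate}
If these conditions hold and $\rho(M_0)=1$, then $\varepsilon_k\asymp k^{-1/4}$.
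\end{thm}

Condition (\ref{classic}) is the case $\rho(M_0)<1$, in which i) and ii) are vacuous. For laws that do not differentiate the error, no rank hypothesis is needed.

\begin{cor}\label{cor1}
Let $G=C(sI-A)^{-1}B$ have rank $r\geq1$. Let $\Gamma$ be proper with $\Gamma(0)=\Upsilon$, as for the P-type law $u_{k+1}=u_k+\Upsilon e_k$. Then (\ref{goal}) holds for every trackable $y_d$ if and only if $\Upsilon CB$ has $r$ linearly independent eigenvectors with real positive eigenvalues. In that case, $\varepsilon_k\asymp k^{-1/4}$.
\end{cor}

\begin{rem}
Several ideas below have classical counterparts. The sign condition $a>0$ is that of \cite{ly}. For $G=z$ and $\Gamma=1$, the kernel of $GL^k$ is a Laguerre polynomial. Formula (\ref{asym}) is then Fej\'er's formula \cite[Theorem 8.22.1]{sz}, and the exponent $1/4$ is familiar in this scalar setting; see \cite{msz}. The Puiseux argument in Lemma \ref{lem3} is modeled on the theory of hyperbolic polynomials \cite[Chapter XII]{ho}, and ii) is an analogue of strong hyperbolicity for first-order systems.
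\end{rem}

\subsection{Technical Proofs}

We use the following standard fact \cite[Chapter II]{ka}. For a holomorphic matrix family, the total spectral projection for the eigenvalues that tend to a given eigenvalue at $z=0$ is holomorphic near $z=0$. We call it a Riesz projection.

\begin{IEEEproof}[Proof of Lemma \ref{lem3}]
1) Let $\lambda$ be expanding. If $|\lambda(0)|>1$, take $z_0=\varrho$. Otherwise $\omega=\lambda(0)$ has modulus one and
\[
\log(\lambda/\omega)=bz^\alpha+o(|z|^\alpha),\qquad b\neq0,\quad\alpha\in\mathbb Q,\quad\alpha>0 .
\]
Write $z=\varrho e^{\ii\theta}$ and $z^\alpha=\varrho^\alpha e^{\ii\alpha\theta}$. Every real $\theta$ is allowed, because every determination of $\lambda$ is an eigenvalue of $M(z)$.

Unless $\alpha=1$ and $b$ is real and negative, there is $\theta$ with
\[
\cos\theta>0,\qquad\re(be^{\ii\alpha\theta})>0 .
\]
For integer $\alpha$, this is seen by letting $\theta$ range over $(-\pi/2,\pi/2)$. For noninteger $\alpha$, choose $\theta$ in this interval with $\re(be^{\ii\alpha\theta})\neq0$. The numbers $be^{\ii\alpha(\theta+2\pi j)}$ sum to zero over a period in $j$, so one of them has positive real part. On the resulting ray we have $\re s=\varrho^{-1}\cos\theta$ and $\log|\lambda|\geq c\varrho^\alpha$, as required.

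In the remaining case, since $\lambda$ is not critical,
\[
\log(\lambda/\omega)=-az+b'z^\beta+o(|z|^\beta),\qquad a>0,\quad b'\neq0,\quad1<\beta<2 .
\]
The number $e^{\ii\pi\beta}$ is a root of unity of order at least three. Hence some $\theta_0\in\pi/2+\pi\mathbb Z$ satisfies $\re(b'e^{\ii\beta\theta_0})>0$. Fix $\gamma\in(\beta,2)$, and choose $\theta=\theta(\varrho)\to\theta_0$ with $\cos\theta=\varrho^{\gamma-1}$. Then $\re z=\varrho^\gamma=o(\varrho^\beta)$. Thus $\log|\lambda|\geq c\varrho^\beta$, while $\re s=\varrho^{\gamma-2}$. This proves 1).

2) Choose $\mu\in(0,1)$ with $\eta':=\ell\mu/(1-\mu)<\eta$. Suppose that the supremum is finite for some $n$. With $n'=n+n_r$, (\ref{red}) gives $\|z^{n'}M^k\|_T\leq ce^{k^\mu}$.

Take $z_0$ from 1) and an eigenvalue $\zeta$ of $M(z_0)$ with $|\zeta|\geq1+\varrho^\ell$. The constants below do not depend on $\varrho$. The series
\[
Y=\sum_{k\geq0}\zeta^{-k-1}z^{n'}M^k
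\]
converges in $\mathcal A^{r\times r}$, and $(\zeta I-M)Y=z^{n'}I$. We have $|\zeta|^{-k}\leq e^{-k\varrho^\ell/2}$ and $k^\mu-k\varrho^\ell/4\leq(4\varrho^{-\ell})^{\mu/(1-\mu)}$. Therefore
\[
\|Y\|_T\leq c\varrho^{-\ell}\exp(c\varrho^{-\eta'}).
\]

Since $\mathcal A$ is commutative, we may take determinants and obtain $\chi(\zeta,z)\det Y=z^{n'r}$. Also $\chi(\zeta,z_0)=0$, so $\chi(\zeta,z)=(z-z_0)g(z)$. Fix a disc $|z|\leq\delta$ on which $M$ is holomorphic. As $\varrho\to0$, $\zeta$ stays bounded, so $g$ is uniformly bounded on $|z|=\delta$. Lemma \ref{lem2} gives $\|g\|_T\leq c$. The germ $z-z_0$ is invertible in $\OO$, and hence
\begin{equation}\label{up}
\Big\|\frac{z^{n'r}}{z-z_0}\Big\|_T=\|g\det Y\|_T\leq c\varrho^{-\ell r}\exp(c\varrho^{-\eta'}).
\end{equation}

On the other hand, $z^{n'r}/(z-z_0)$ differs from $z_0^{n'r}/(z-z_0)$ by a polynomial of fixed degree with bounded coefficients. The kernel of $1/(z-z_0)$ is $-s_0^2e^{s_0t}$. Integrating over $[T/2,T]$ shows that the left side of (\ref{up}) is at least
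\[
\tfrac T2\,\varrho^{n'r}\exp\big(\tfrac T2\varrho^{-\eta}\big)-c .
\]
Since $\eta>\eta'$, this contradicts (\ref{up}) for small $\varrho$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem4}]
1) The projection $\Pi_0$ is the sum of the Riesz projections for the eigenvalues of $L(0)$ in the open unit disc. It is therefore proper, and $(L\Pi_0)(0)$ has spectral radius $\rho_0$. Choose an induced norm in which $(L\Pi_0)(0)$ has norm less than $\rho_1$. The same bound holds for $L\Pi_0$ on a small disc. This gives the first estimate, and Lemma \ref{lem2} gives the second.

2) On the range of $\Pi_j$, the eigenvalues of $N_j$ are $z^{-2}(\lambda/\omega_j-1+a_jz)$, where $\lambda$ has type $(\omega_j,a_j)$. They are bounded as $z\to0$. The invariant factors of this restriction are monic polynomials over $\KK$ with bounded roots, so their coefficients lie in $\OO$. Its rational canonical form $\Theta_j$ is thus a proper matrix, of size $r_j\leq r$. There are matrices $S_j,S_j'$ over $\KK$ with
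\[
S_jS_j'=\Pi_j,\qquad S_j'S_j=I,\qquad N_jS_j=S_j\Theta_j .
\]

Consider the functions
\[
\phi(z,\beta)=\frac{\log(1-a_jz+z^2\beta)+a_jz}{z^2},\qquad
\psi(z,\beta)=\frac{e^{-a_jz+z^2\beta}-1+a_jz}{z^2}.
\]
For $\beta$ in any fixed disc, both are holomorphic for small $|z|$. Put $\Lambda_j=\phi(z,\Theta_j)$. This matrix is proper, and $(1-a_jz)I+z^2\Theta_j=e^{-a_jz}e^{z^2\Lambda_j}$. Hence $\Theta_j=\psi(z,\Lambda_j)$ and
\begin{equation}\label{block}
L^k\Pi_j=\omega_j^ke^{-ka_jz}S_je^{kz^2\Lambda_j}S_j' .
\end{equation}

In Cauchy's formula for $\phi(z,\Theta_j)$, the adjugate of $\beta I-\Theta_j$ is a polynomial in $\Theta_j$ with coefficients in $\OO[\beta]$. So $\Lambda_j\in\OO[\Theta_j]$. In the same way, $\Theta_j\in\OO[\Lambda_j]$. By the Cayley--Hamilton theorem, this common algebra is spanned over $\OO$ by the powers $\Theta_j^l$ with $l<r$. Consequently
\begin{equation}\label{val}
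\min_{l\geq0}\nu(HS_j\Lambda_j^lS_j')=\min_{0\leq l<r}\nu(HS_j\Theta_j^lS_j')=\min_{0\leq l<r}\nu(HN_j^l\Pi_j).
\end{equation}

Set $F_j(z,\tau)=z^{-h}HS_je^{\tau\Lambda_j}S_j'$, so that (\ref{block}) gives (\ref{normal}). Choose $\delta$ so that all the matrices involved are holomorphic on $0<|z|\leq\delta$. By (\ref{val}), every Taylor coefficient of $F_j$ with respect to $\tau$ is proper. Hence the coefficients of the negative powers of $z$, which are entire in $\tau$, vanish. So $F_j$ is holomorphic at $z=0$ as well.

For an index $j$ attaining the minimum in (\ref{index}), (\ref{val}) also gives $F_j(0,\cdot)\not\equiv0$. Finally, $|F_j|\leq ce^{c|\tau|}$ holds on $|z|=\delta$ by definition, and inside the circle by the maximum principle.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem5}]
{\it Kernel asymptotics:} Let $\kappa_{j,k}$ be the kernel of $z^he^{-ka_jz}F_j(z,kz^2)$. For $0<t\leq T$, put
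\[
R=\sqrt{ka_j/t},\qquad x=2\sqrt{ka_jt}.
\]
For large $k$ we have $R\geq1/\delta$ for all such $t$, so this radius may be used in (\ref{kernel}). At $s=Re^{\ii\theta}$ we have $st-ka_jz=\ii x\sin\theta$ and $kz^2=(t/a_j)e^{-2\ii\theta}$. Thus
\[
\kappa_{j,k}(t)=\frac{R^{1-h}}{2\pi}\int_{-\pi}^{\pi}e^{\ii x\sin\theta}\Psi(\theta)\,d\theta,\qquad
\Psi(\theta)=e^{\ii(1-h)\theta}F_j\Big(\frac{e^{-\ii\theta}}R,\frac t{a_j}e^{-2\ii\theta}\Big).
\]
The arguments of $F_j$ stay in a fixed compact set. So the periodic function $\Psi$ and each of its derivatives are bounded uniformly in $k$ and $t$.

The stationary phase formula \cite[Theorem 7.7.5]{ho} gives, uniformly for such amplitudes and $x\geq1$,
\[
\frac1{2\pi}\int_{-\pi}^{\pi}e^{\ii x\sin\theta}\Psi\,d\theta
=\frac{e^{\ii(x-\pi/4)}\Psi(\pi/2)+e^{-\ii(x-\pi/4)}\Psi(-\pi/2)}{\sqrt{2\pi x}}+O(x^{-3/2}).
\]
For $x\leq1$ the integral is bounded. It is therefore $O(x^{-1/2})$ for all $x>0$, and
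\begin{equation}\label{bound}
|\kappa_{j,k}(t)|\leq ck^{1/4-h/2}\,t^{h/2-3/4},\qquad0<t\leq T .
\end{equation}
Uniformly on $[T/2,T]$, we also obtain
\begin{equation}\label{asym}
\kappa_{j,k}(t)=k^{1/4-h/2}\Big[f_j(t)\cos\big(2\sqrt{ka_jt}+\varphi\big)+o(1)\Big],
\end{equation}
where
\[
\varphi=\frac{(1-h)\pi}2-\frac\pi4,\qquad
f_j(t)=\pi^{-1/2}a_j^{1/4-h/2}t^{h/2-3/4}F_j(0,-t/a_j).
\]

{\it Upper bound:} Let $h\geq1$ and $H\Pi_*=0$. The terms (\ref{normal}) are strictly proper, and the right side of (\ref{bound}) is integrable on $(0,T]$. The remaining term $HL^k\Pi_0$ decays geometrically by Lemma \ref{lem4}. Hence $\|HL^k\|_T\leq ck^{1/4-h/2}$ for large $k$.

{\it Lower bound:} We must exclude cancellation between different types. Choose $i$ with $F_i(0,\cdot)\not\equiv0$, and put $\omega=\omega_i$. Let $\Pi^\omega$ be the Riesz projection of $L$ for $\omega$. It is the sum of the $\Pi_j$ with $\omega_j=\omega$, together with $\Pi_*$ if $\omega=1$. It is proper, so
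\[
\|HL^k\Pi^\omega\|_T\leq c\|HL^k\|_T .
\]
The kernel of $HL^k\Pi_*=H\Pi_*$ does not depend on $k$. In both cases of the lemma it is $o(k^{1/4-h/2})$. By (\ref{asym}), the kernel of $\omega^{-k}k^{h/2-1/4}HL^k\Pi^\omega$ on $[T/2,T]$ is
\begin{equation}\label{sum}
\sum_{j:\,\omega_j=\omega}f_j(t)\cos\big(2\sqrt{ka_jt}+\varphi\big)+o(1).
\end{equation}
The numbers $a_j$ in this sum are distinct.

By analyticity, some entry $f$ of $f_i$ does not vanish identically on $[T/2,T]$. Multiply the same entry of (\ref{sum}) by $\overline{f(t)}\cos(2\sqrt{ka_it}+\varphi)$ and integrate over $[T/2,T]$. By the Riemann--Lebesgue lemma in the variable $\sqrt t$, the result tends to $\frac12\int_{T/2}^T|f|^2dt>0$. The multiplier is bounded uniformly in $k$, so the $L^1$ norm of (\ref{sum}) is bounded below for all large $k$. This proves the lower bound in both cases.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm1}]
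The implication 2)$\Rightarrow$1) follows from (\ref{err}).

1)$\Rightarrow$4): The sequence $(GL^kv)(T)$ is bounded for each $v\in C_p[0,T]$. By the uniform boundedness principle and Lemma \ref{lem2},
\begin{equation}\label{bdd}
\sup_k\|GL^k\|_T<\infty .
\end{equation}
Lemma \ref{lem3} then excludes expanding modes.

Suppose that a mode is a constant $\omega$ with $|\omega|=1$. There is a nonzero proper row $\xi$ with $\xi M=\omega\xi$. For $f\in C_r[0,T]$, (\ref{red}) gives
\[
\omega^kz^{n_r}\xi f=\xi X\,(GL^kWf).
\]
The functions $GL^kWf$ tend to zero pointwise by 1), and they are uniformly bounded by (\ref{bdd}). So the right side tends to zero pointwise by dominated convergence. Hence $z^{n_r}\xi f=0$ for every $f$, which contradicts $\xi\neq0$ by Lemma \ref{lem2}.

Thus C1) holds. By Lemma \ref{lem5}, (\ref{bdd}) excludes $m\leq0$, so C2) holds.

4)$\Rightarrow$2): If $J=0$, then $GL^k=GL^k\Pi_0$ and Lemma \ref{lem4} applies. If $J\geq1$, use part 2) of Lemma \ref{lem5} with $H=G$.

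4)$\Rightarrow$3): Fix $\rho_1\in(\rho_0,1)$. The matrix $sG$ is proper, $m\geq1$, and $\re z=|z|^2\re s$. For small $|z|$, Lemma \ref{lem4} and (\ref{star}) therefore give
\[
|sGL^k|\leq c\rho_1^k+c\sum_{j=1}^J\exp\big(-k|z|^2(a_j\re s-c)\big).
\]
This proves 3) for large $\sigma$.

3)$\Rightarrow$4): Increase $\sigma$ so that $G$, $L$, $X$ and $W$ have no poles in $\re s\geq\sigma$. By (\ref{red}), $M^k\to0$ at each point of this half-plane, so $\rho(M)<1$ there. This excludes neutral modes. By part 1) of Lemma \ref{lem3}, it also excludes expanding modes. So C1) holds.

Next, $|GL^k|\leq c/|s|$ on $\re s=\sigma$. Plancherel's theorem gives
\[
\int_0^\infty e^{-2\sigma t}|\kappa_{GL^k}(t)|^2dt\leq c\int_{\mathbb R}\frac{dy}{\sigma^2+y^2}.
\]
The Cauchy--Schwarz inequality yields (\ref{bdd}), and C2) follows as before.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm2}]
Since $n_r=1$, (\ref{red}) gives $sGL^k=(sG_0)M^kV$ and $M^k=X(sGL^k)W$, with proper outer factors. So statement 3) of Theorem \ref{thm1} is equivalent to the following one:
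\begin{equation}\label{Mk}
\text{on some right half-plane, $M^k$ is uniformly bounded and tends to zero pointwise.}
\end{equation}
If (\ref{Mk}) holds, then letting $s\to+\infty$ shows that $M_0^k$ is bounded. This gives $\rho(M_0)\leq1$ and i). We may therefore assume these two properties, and it remains to show that (\ref{Mk}) is equivalent to ii).

Let $E(z)$ run through the Riesz projections of $M(z)$, and put $S(z)=\sum E(z)E(0)$. Then $S(0)=I$ and $E(z)S(z)=S(z)E(0)$. So $S^{-1}MS$ is block diagonal with respect to the projections $E(0)$. Its coefficient of $z$ is $M_1+M_0S_1-S_1M_0$, where $S_1$ is that of $S$. By i), the block of a unimodular eigenvalue $\omega$ is
\[
M_\omega(z)=\omega\big(I-zA_\omega+O(z^2)\big).
\]
The powers of the other blocks decay geometrically, uniformly near $z=0$.

{\it Sufficiency:} Use a basis that diagonalizes $A_\omega$, and let $a>0$ be its smallest eigenvalue. Since $\omega^{-1}M_\omega=e^{-zA_\omega}+O(z^2)$, for large $\re s$ we have
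\[
|M_\omega(z)|\leq e^{-a\re z}+c|z|^2\leq1-|z|^2\big(\tfrac a2\re s-c\big)<1 .
\]
This gives (\ref{Mk}).

{\it Necessity:} Fix $w$ with $\re w>0$. For large $k$, the point $s=k/w$ lies in the half-plane of (\ref{Mk}), and $\omega^{-k}M_\omega(w/k)^k\to e^{-wA_\omega}$. So $e^{-wA_\omega}$ is bounded on $\re w>0$, and by continuity on the imaginary axis. Hence $A_\omega$ is diagonalizable. Its eigenvalues are the limits of $(1-\lambda(z)/\omega)/z$ over the modes with $\lambda(0)=\omega$. They are positive, because C1) holds by Theorem \ref{thm1}.

{\it Rate:} If $\rho(M_0)=1$, then $J\geq1$. Write $\Pi_1=\pi(L)$ with $\pi\in\KK[\zeta]$. By (\ref{red}),
\[
V\Pi_1=\pi(M)V,\qquad z\,\pi(M)=XG\Pi_1W .
\]
The first identity and (\ref{star}) show that $\pi(M)$ is a nonzero idempotent. A nonzero idempotent has $\nu\geq2\nu$, hence $\nu\leq0$. The second identity now gives $\nu(G\Pi_1)\leq1$. Together with C2), this gives $m=1$, and Lemma \ref{lem5} gives the rate.
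\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor1}]
Here $L=I-z\Upsilon CB+O(z^2)$. If every trackable trajectory is learned, then by C1) all $r$ modes are critical with $\omega=1$. So $\Upsilon CB$ has $r$ positive eigenvalues, counted with multiplicity. Each side of the claimed equivalence therefore implies $\rank CB\geq r$, and hence $\rank CB=r$.

Apply Theorem \ref{thm2} with $M_0=I$. With $Z=\Upsilon\,(sG_0)(0)$, we have $A_1=V(0)Z$ and $\Upsilon CB=ZV(0)$. These two products have eigenspaces of equal dimension at each nonzero eigenvalue. Since $A_1$ is $r\times r$, property ii) is exactly the stated condition.
\end{IEEEproof}

\section{Convergence Rates and ILC Synthesis}\label{sec4}

\subsection{Rate and Design Results}

We now answer P2). Call $v$ {\it flat} if it is infinitely differentiable on $[0,T]$ and vanishes at $t=0$ together with all its derivatives.

\begin{thm}\label{thm3}
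Consider (\ref{sys}) with $\Gamma G$ proper and $y_d$ trackable.
\begin{enumerate}
\item Suppose that all modes are contracting. Then $\varepsilon_k=O(\rho_1^k)$ for every $\rho_1\in(\rho_0,1)$. The inputs converge uniformly, at the same rate, to $u_d+\Pi_*(u_0-u_d)$.
\item Suppose that C1) and C2) hold and some mode is critical. Then
\[
\varepsilon_k\asymp k^{-(2m-1)/4}.
\]
Moreover, $\sup_k|u_k(T)|=\infty$ for some trackable $y_d$.
\item Suppose that C1) holds and $u_d-u_0$ is flat. Then $u_k$ converges uniformly, and $\|e_k\|_\infty=O(k^{-n})$ for every $n$.
\item Suppose that some mode is expanding. Then there are $\mu>0$ and a trackable $y_d$ with $u_d-u_0$ flat such that $\sup_ke^{-k^\mu}|e_k(T)|=\infty$.
\end{enumerate}
\end{thm}

The theorem allows us to compare the two kinds of successful law. We say that a law {\it uses at most $n$ derivatives} if $s^{-n}\Gamma$ is proper.

\begin{cor}\label{cor2}
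Consider (\ref{sys}) and gains with $\Gamma G$ proper.
\begin{enumerate}
\item Every trackable trajectory is learned with a bounded sequence of inputs if and only if $L(0)$ has $r$ eigenvalues in the open unit disc, counted with multiplicity. The inputs then converge uniformly.
\item The least number of derivatives used by a law as in 1) is $n_r$.
\item Some law that uses at most $n_r-1$ derivatives learns every trackable trajectory.
\end{enumerate}
\end{cor}

\begin{rem}
When $CB$ has full rank, the condition in part 1) is (\ref{classic}). So part 1) extends the conclusions of \cite[Theorems 3 and 4]{mz} on trackable trajectories to all nonzero strictly proper rational plants. It also shows that the strict inequality in (\ref{classic}) is needed for the inputs, and not for (\ref{goal}).
\end{rem}

\begin{rem}
If $CB$ has full column rank, the inputs of every successful law still converge to $u_d$ in $L^2(0,T)$. Indeed, $L=M$ satisfies (\ref{Mk}). Extend $v$ by zero beyond $T$. Plancherel's theorem and dominated convergence then give $e^{-\sigma t}L^kv\to0$ in $L^2(0,\infty)$ for large $\sigma$.
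\end{rem}

\subsection{Convergence Analysis}

\begin{IEEEproof}[Proof of Theorem \ref{thm3}]
1) The projection $\Pi_*=I-\Pi_0$ is proper, and $L^k=\Pi_*+L^k\Pi_0$. The claims follow from (\ref{err}), (\ref{star}) and Lemma \ref{lem4}.

2) The rate is part 2) of Lemma \ref{lem5} with $H=G$. Since $\Pi_1$ is a nonzero idempotent, $m(I)\leq\nu(\Pi_1)\leq0$. Part 1) of the same lemma gives $\|L^k\|_T\geq ck^{1/4}$ for large $k$. By Lemma \ref{lem2} and the uniform boundedness principle, $(L^kv)(T)$ is unbounded for some $v\in C_p[0,T]$.

3) By 1), we may assume $J\geq1$. A flat $v$ equals $z^nv^{(n)}$ for every $n$. For large $n$, the matrix $H=z^n(I-\Pi_*)$ is proper, $H\Pi_*=0$, and $m(H)=n+m(I)\geq1$. Moreover,
\[
L^kv=(z^n\Pi_*)v^{(n)}+HL^kv^{(n)},\qquad e_k=GHL^kv^{(n)} .
\]
Lemma \ref{lem5} gives $\|HL^k\|_T=O(k^{1/4-(n+m(I))/2})$. Since $n$ can be arbitrarily large, both claims follow.

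4) Take $\mu$ from Lemma \ref{lem3}. The flat functions form a Fr\'echet space under the norms $\|v^{(n)}\|_\infty$, which increase with $n$ up to constant factors. Suppose that $e^{-k^\mu}(GL^kv)(T)$ is bounded for each flat $v$. The Banach--Steinhaus theorem then gives $n$ and $c$ such that
\[
|(GL^kv)(T)|\leq ce^{k^\mu}\|v^{(n)}\|_\infty
\]
for all flat $v$ and all $k$. Take $v=z^nf$, where $f$ is smooth with compact support in $(0,T)$. Such test functions determine the $L^1$ norm of each entry of the kernel of the strictly proper matrix $z^nGL^k$. Hence $\|z^nGL^k\|_T\leq ce^{k^\mu}$, contrary to Lemma \ref{lem3}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor2}]
By (\ref{chi}), the eigenvalue condition says that all modes are contracting. So 1) follows from Theorems \ref{thm1} and \ref{thm3}.

If all modes are contracting, then $I-M(0)=(V\Gamma G_0)(0)$ is nonsingular. The last column of $G_0$ has order $n_r$, so $\nu(\Gamma)\leq-n_r$. Conversely, the gain $\Gamma=s^{n_r}WX$ gives the proper matrix $\Gamma G=WV$, and $M=0$. This proves 2).

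For 3), take $\Gamma=s^{n_r-1}WX$. Then $\Gamma G=zWV$ and $GL^k=(1-z)^kG$. Since $|1-z|<1$ for $\re s>1/2$, statement 3) of Theorem \ref{thm1} holds.
\end{IEEEproof}

\section{Examples}\label{sec5}

{\it Example 1:} Let $G=s^{-n}$ and $\Gamma=s^{n-1}$ with $n\geq1$. The only mode is $1-z$, and $m=n$. Hence $\varepsilon_k\asymp k^{-(2n-1)/4}$, so every exponent allowed by Theorem \ref{thm3} occurs. For $n=1$ the plant belongs to the class of \cite{mz}, and all trackable trajectories are learned although (\ref{classic}) fails.

{\it Example 2:} Apply the P-type gain $\Gamma=I$ to
\[
G=\begin{bmatrix}z&z\\bz^2&z\end{bmatrix},\qquad b\in\mathbb R,\qquad
CB=\begin{bmatrix}1&1\\0&1\end{bmatrix}.
\]
The matrix $CB$ has positive eigenvalues and a positive definite symmetric part. It is not diagonalizable, so by Corollary \ref{cor1} some trackable trajectory is not learned.

The modes $1-z\pm\sqrt b\,z^{3/2}$ show how the law fails. If $b=0$, then C1) holds, $\Pi_1=I$, and
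\[
GN_1=\begin{bmatrix}0&-1\\0&0\end{bmatrix},
\]
so $m=0$. Thus C2) does not follow from C1). Trajectories with $u_d-u_0$ flat are still learned. If $b\neq0$, the modes are expanding. The error then exceeds $e^{k^\mu}$ infinitely often for some trajectory with $u_d-u_0$ flat.

{\it Example 3:} Let
\[
G=\begin{bmatrix}s^{-1}&0\\0&s^{-3}\end{bmatrix},\qquad
\Gamma=\begin{bmatrix}3&2s\\-s&0\end{bmatrix},\qquad
L=\begin{bmatrix}1-3z&-2z^2\\1&1\end{bmatrix}.
\]
The modes are $1-z$ and $1-2z$. We have $N_j\Pi_j=0$, with
\[
\Pi_1=\begin{bmatrix}-1&-2z\\z^{-1}&2\end{bmatrix},\qquad
\Pi_2=\begin{bmatrix}2&2z\\-z^{-1}&-1\end{bmatrix}.
\]
Both projections have poles, and $L(0)$ is a nontrivial Jordan block. Nevertheless $\nu(G\Pi_1)=\nu(G\Pi_2)=1$. So this law, which uses one derivative, learns every trackable trajectory, with $\varepsilon_k\asymp k^{-1/4}$. By Corollary \ref{cor2}, a law that also keeps the inputs bounded for all of them needs three derivatives.

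\section{Conclusions}\label{sec6}

For strictly proper rational plants and rational gains that keep the inputs continuous, C1) and C2) characterize the learning of all trackable trajectories. Contracting modes give geometric convergence of the errors and the inputs. Critical modes allow laws with fewer derivatives. Their worst-case error has exact order $k^{-(2m-1)/4}$, and their inputs are unbounded for some trajectories. The analysis assumes exactly repeated trials, and it does not address untrackable trajectories or iteration-varying disturbances.

\appendix

\begin{IEEEproof}[Proof of Lemma \ref{lem1}]
1) The matrices $P$ and $Q$ act bijectively on continuous functions. With $f=Qu_d$, the equation $Gu_d=y_d-y_f$ becomes $w_i=z^{n_i}f_i$ for $i\leq r$ and $w_i=0$ for $i>r$. Since $z$ acts as integration from $0$, the claim follows.

2) If $\Gamma G$ is proper, then $u_{k+1}=u_k+\Gamma G(u_d-u_k)$ is continuous by induction. Otherwise some entry of $\Gamma G$, say in column $j$, has the form $s^ng$ with $n\geq1$ and with $g$ and $1/g$ proper. Let the $j$th component of $v$ be $1/g$ applied to the constant function $1$, and let the other components vanish. Then $v$ is continuous. But one component of $u_1-u_0=\Gamma Gv$ is the $(n-1)$th derivative of the unit impulse.
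\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem2}]
The kernel of $z^n$, $n\geq1$, is the $n$-fold convolution power of the function $1$, and $\|z^n\|_T=T^n/n!$. So the Taylor series of any germ in $\OO$ converges absolutely in $\mathcal A$, and products are preserved. The kernel $\kappa_H$ is entire. Its values on $[0,T]$ therefore determine all $H_n$ with $n\geq1$, which gives injectivity and proves 1).

Cauchy's inequalities $|H_n|\leq\delta^{-n}\max_{|z|=\delta}|H|$ give 2).

In 3), the upper bounds are immediate. For a scalar entry $g$ of $H$, the functional $f\mapsto(gf)(T)$ is given by a point mass $g(0)$ at $T$ plus the density $\kappa_g(T-\tau)$. Its norm is the total variation $\|g\|_T$. Since $\|H\|_T$ is at most the sum of these norms over all entries, the lower bounds follow.
\end{IEEEproof}

\end{document}
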